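# The Iterated Lasso under Arbitrary Signal-Dependent Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jia, Rohe and Yu showed that the Lasso tolerates noise whose variance is proportional to the absolute mean. This paper asks what can be achieved when the distribution of the response depends on the signal in an arbitrary way. Under Gaussian design, the answer is expressed by one function $\Lambda(t)$: the fraction of the remaining variance of the signal that the response explains, once the signal is known to precision $t$.

Sufficient conditions and necessary conditions for estimation and sign recovery are given in terms of $\Lambda$, for every response distribution. No density, moment or finite Fisher information is assumed. Under a power-type growth condition on $\Lambda$, the two sets of conditions agree up to constants. The direction of a $q$-sparse vector in $\mathbb R^p$ can then be estimated to accuracy $\delta$ exactly when $n\Lambda(\delta)\gtrsim q\log(ep/q)$.

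The upper bound is attained in polynomial time by a sequence of Lasso fits to transformed responses. The design covariance is unknown and no irrepresentable condition is needed. A version that knows nothing about the noise is minimax simultaneously for regular noise, for every power variance function, for one-sided errors and for logistic and one-bit responses. Its rate ranges from $n^{-1/2}$ to arbitrarily high powers of $1/n$.

## 1. Introduction

Most theory for the Lasso assumes that the noise is independent of the predictors. Motivated by emission tomography, Jia, Rohe and Yu (2010) studied the Poisson-like model

$$Y_i=x_i^T\beta^*+\sigma|x_i^T\beta^*|^{1/2}\xi_i,\qquad \xi_i\sim N(0,1).\tag{1}$$

Under an irrepresentable condition, they proved sign consistency when the ratio $n\min_{j:\beta_j^*\ne0}|\beta_j^*|^2/(\sigma^2\|\beta^*\|_2)$ is large. In their simulations the Lasso behaved as it does under homoscedastic noise with the same average variance.

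This leaves three questions. Does that ratio describe the problem, or only the Lasso? What replaces it when the noise depends on the signal in some other way? Can the best possible performance be reached without knowing the form of the dependence?

This paper studies these questions in the following model. The pairs $(x_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, are i.i.d., and

$$x_i\sim N(0,\Sigma),\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad Y_i\text{ is independent of }x_i\text{ given }x_i^T\beta^*.\tag{2}$$

The support $S$ of $\beta^*$ satisfies $1\le|S|\le q$. The bounds $q\le p$ and $\kappa\ge1$ are known, and $\Sigma$ is not. Write

$$\theta=\frac{\beta^*}{\|\beta^*\|_2},\qquad M(\theta)=\min_{j\in S}|\theta_j|,\qquad Z=\frac{x^T\theta}{\sqrt{\theta^T\Sigma\theta}}.$$

The conditional distribution $P_z$ of $Y$ given $Z=z$ is called the *response law*. It may be any Markov kernel.

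When the response law is unknown, only $\pm\theta$ is identifiable. Error is therefore measured by $d(u,\theta)=\min(\|u-\theta\|_2,\|u+\theta\|_2)$, and *sign recovery* means returning $\pm\operatorname{sign}(\beta^*)$. In a regression model such as (1), the remaining global sign is fixed by $\operatorname{Cov}(x^T\theta,Y)>0$.

### 1.1 Overview of Earlier Work

Wainwright (2009) found the threshold for sign recovery by the Lasso under homoscedastic noise. Chaabouni and Gamarnik (2026) study that threshold for data of mixed quality. Building on Brillinger (1982), Plan and Vershynin (2016) and Neykov, Liu and Cai (2016) showed that the Lasso also works under unknown nonlinear response laws. For a fixed law, these guarantees are of root-$n$ type.

Faster rates in nonregular models are classical in fixed dimension (Ibragimov and Has'minskii, 1981). In high dimension, efficient algorithms have been built for particular models. The closest to (1) is due to Baby, Das, Nagaraj and Netrapalli (2023). For dense vectors, and a noise standard deviation equal to the absolute value of a linear form, they obtain squared error $1/n+(p/n)^2$ up to logarithms. Matsumoto and Mazumdar (2024) obtain error $q/n$, up to logarithms and uniformly over signals, from one-bit data. Hsu and Mazumdar (2024) describe the sample complexity of logistic regression at all signal strengths. Feng, Kao, Xu and Samworth (2024) and Compton and Schramm (2026) adapt to unknown additive noise.

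Several ideas below have precedents.

- The function $\Lambda$ is a rescaled smoothed Fisher information. It drives the state evolution of generalized approximate message passing (Rangan, 2011; Barbier et al., 2019), where the law is known and $n$ is proportional to $p$. Gupta, Lee, Price and Valiant (2022) use its analogue for location estimation.
- Conditional mutual information is used for support recovery lower bounds by Scarlett and Cevher (2017).
- Adding noise on purpose underlies simulation-extrapolation (Cook and Stefanski, 1994), denoising score matching (Vincent, 2011), and the augmentation method of Zarifis et al. (2025).

### 1.2 The Contributions of this Paper

**Definition 1.** For $0<t\le1$, let $V,W$ be independent standard normal variables. Put $Z=\sqrt{1-t^2}\,V+tW$, draw $Y$ from $P_Z$, and let $s_t(V,Y)=E(W\mid V,Y)$. The *information profile* of the response law is

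$$\Lambda(t)=E\,s_t(V,Y)^2=\sup_\phi\frac{[E\,W\phi(V,Y)]^2}{E\,\phi(V,Y)^2}\in[0,1].$$

Let $\Lambda_0(t)\le\Lambda(t)$ be the same supremum over indicators of *polygons*. A polygon here is an intersection of at most four open or closed half-planes.

Theorems 1 and 2 hold for every response law. Apart from constants and an additive $\log^2 n$ term, they say that for accuracy $\delta$,

$$n\gtrsim q\log\frac{ep}{q}\int_{\delta}^1\frac{dt}{t\inf_{s\ge t}\Lambda(s)}\ \text{ is sufficient},\qquad n\int_0^\delta\frac{\Lambda(t)}{t}\,dt\gtrsim q\log\frac{ep}{q}\ \text{ is necessary}.$$

The sufficient condition is met in polynomial time. If the law is unknown, it holds with $\Lambda_0$ in place of $\Lambda$.

When $\Lambda$ grows at least like a power, the conditions match. The signal to noise ratio for recovering signs of size $M$ is then

$$SNR=\frac{n\,\Lambda(M\sqrt q)}{q},\tag{3}$$

and the threshold is $SNR\asymp\log p$.

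For $Y=Z+\sigma\xi$ with Gaussian $\xi$, one has $\Lambda(t)=t^2/(t^2+\sigma^2)$. The threshold becomes the familiar $n\asymp(q+\sigma^2/M^2)\log p$. For model (1), $\Lambda(t)\asymp t$, so the optimal error is of order $1/n$.

Section 2 gives the estimator and the sufficient conditions. Section 3 gives the necessary conditions and the minimax rates. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Iterated Lasso

Fix $A\ge2$; the procedure aims at accuracies down to $n^{-A}$. Put

$$L=\log n,\qquad D=q\log(ep/q)+L^2,\qquad r_k=\frac{2^{-k}}{4\kappa}\quad(k\ge1).$$

For an $m\times p$ matrix $X$, a response $y$ and an index set $J$, consider

$$\hat b\in\arg\min_b\ \frac1{2m}\|y-Xb\|_2^2+\lambda\sum_{j\notin J}|b_j|.\tag{4}$$

The Lasso is the case $J=\emptyset$. The *multistage Lasso* (Zhang, 2013) starts with $J=\emptyset$ and, after each fit, resets $J=\{j:|\hat b_j|>16\kappa\lambda\}$. It returns fit number $\lceil\log_2q\rceil+2$.

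The procedure perturbs the current fitted values with noise that it generates itself. It then looks for a feature of the plot of responses against fitted values that predicts this known error. The response cannot distinguish the artificial error from the real one, so the same feature corrects both.

**A round.** Given $(u,r,m)$, take $m$ unused observations $(X,Y)$. Generate $G\sim N(0,I_m)$ and put

$$U=Xu+rG.$$

Evaluate each feature at the points $(U_i,Y_i)$, project the resulting vector onto $U^\perp$, and normalize it. Discard zero vectors, and call the resulting set of unit vectors $\mathcal F$. There are two choices of features.

- The *blind* version uses the indicators of all polygons.
- The *informed* version knows the response law. It uses $s_t(U_i/v,Y_i)$, clipped to $[-4\sqrt L,4\sqrt L]$. Here $t\in(0,1]$ and $v\in[-2\kappa,2\kappa]\setminus\{0\}$ range over the multiples of $n^{-2A-10}$.

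Half-planes cut out $O(m^2)$ subsets of $m$ points, and these can be listed in polynomial time. Thus $|\mathcal F|$ is polynomial in $n$ in both versions.

**Stage 0.** Run a round with $u=0$ and $r=1$. For each $f\in\mathcal F$, apply the Lasso to $y=\sqrt m f$ with $\lambda=C_1\sqrt{D/(qm)}$. The round succeeds if some fit has $\|\hat b\|_2\ge C_2\sqrt{D/m}$. In that case set $u_1=\hat b/\|\hat b\|_2$.

**Stage $k\ge1$.** Run a round with $u=u_k$ and $r=r_k$. Choose $f\in\mathcal F$ to maximize $|T|$, where $T=\langle G,f\rangle$. The round succeeds if $|T|\ge C_2\sqrt D$. In that case form the working response and its noise level,

$$y=U-\frac{rm}{T}f,\qquad \tau=\frac{r\sqrt m}{|T|}.\tag{5}$$

Let $u_{k+1}$ be the normalized Lasso fit to $y$ with $\lambda=C_1\tau\sqrt{D/(qm)}$. Let $\hat s_{k+1}$ be the sign vector of the multistage Lasso fit with $\lambda'=C_1\tau\sqrt{\log(np)/m}$.

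Each stage starts with $m=\lceil C_1D\rceil$ and doubles $m$ until a round succeeds. The procedure stops when the next batch exceeds the remaining data, or when it has produced $u_k$ with $k\ge2$ and $r_k\le n^{-A}$. It runs in polynomial time, where the informed version counts an evaluation of $s_t$ as one operation.

Define $\underline\Lambda(t)=\inf_{t\le s\le1}\Lambda_0(s)$ for the blind version, and $\underline\Lambda(t)=\inf_{t\le s\le1}\Lambda(s)$ for the informed version.

**Theorem 1.** *There are positive constants $c,C,C_1,C_2$, depending only on $\kappa$ and $A$, with the following property. Suppose the data follow (2), with any response law, and $n\ge C$. Then, with probability at least $1-1/n$:*

*(a) Every $u_k$ produced satisfies $d(u_k,\theta)\le r_k$. Every $\hat s_k$ produced with $r_k\le M(\theta)\sqrt{D/\log(np)}$ equals $\pm\operatorname{sign}(\beta^*)$.*

*(b) If $n^{-A}\le\delta\le1$ and*

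$$n\ge CD\int_{c\delta}^1\frac{dt}{t\,\underline\Lambda(t)},\tag{6}$$

*then the procedure produces $u_k$ and $\hat s_k$ for some $k\ge2$ with $r_k\le\delta$.*

The proof is in Appendix A.1. Its main step shows that (5) behaves like the response of a linear model with coefficient vector proportional to $\theta$ and homoscedastic noise of level $\tau$.

Part (a) makes no demand on the response law. The last radius $r_k$ is therefore a valid confidence radius even when nothing is known about the noise.

## 3. Necessary Conditions and Minimax Rates

The next theorem applies to all estimators, including those that know $\Sigma$ and the response law.

**Theorem 2 (Necessary Conditions).** *There are absolute constants $c,p_0>0$ with the following property. Fix $\Sigma$ as in (2) and any response law. Let $p\ge p_0$, $2\le q\le p$ and $0<\delta\le1/(4\kappa)$, and suppose*

$$n\int_0^\delta\frac{\Lambda(t)}t\,dt\le c\,q\log(ep/q).\tag{7}$$

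*Then there is a finite set of $q$-sparse unit vectors, all with $M(\theta)\ge\delta/(\kappa\sqrt q)$, such that for $\theta$ uniform on this set:*

*(a) every estimator has $d(\hat\theta,\theta)>\delta/(2\kappa)$ with probability at least $1/2$;*

*(b) every estimator of the support fails with probability at least $1/2$.*

The proof is in Appendix A.2.

To compare the two theorems, assume that for some $K\ge1$,

$$\Lambda(1)>0,\qquad \Lambda(s)\le K(s/t)^{1/K}\Lambda(t)\quad\text{for }0<s\le t\le1.\tag{8}$$

This says that the response explains a shrinking fraction of the remaining uncertainty as that uncertainty shrinks.

**Corollary 1.** *Assume (2) and (8). Suppose that $n,p\ge C$, $q\ge2$, $\log^2n\le q\log(ep/q)$ and $n^{1-A}\le\delta\le1/(8\kappa^2)$. The constants $c,C$ depend only on $\kappa,A,K$.*

*(a) If $n\Lambda(\delta)\ge Cq\log(ep/q)$, the informed procedure has error at most $\delta$ with probability at least $1-1/n$. If $n\Lambda(\delta)\le cq\log(ep/q)$, every estimator has error greater than $\delta$ with probability at least $1/2$ for some $\theta$.*

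*(b) Suppose also that $q\le p^{1-1/A}$ and $n\le p^A$. Put $M=\delta/\sqrt q$ and consider the vectors with $M(\theta)\ge M$. If the ratio (3) satisfies $SNR\ge C\log p$, the informed procedure recovers the signs with probability at least $1-1/n$. If $SNR\le c\log p$, every estimator fails with probability at least $1/2$ for some such $\theta$.*

*(c) If $\Lambda_0\ge\Lambda/K$, then (a) and (b) also hold for the blind procedure.*

The proof is in Appendix A.3.

Some restriction in (c) is unavoidable. Cut the line into intervals much shorter than $n^{-2}$, give them independent uniform labels, and let $Y$ be the label of the interval containing $Z$. Someone who knows the labels observes $Z$ almost exactly. For someone who does not, the responses are, with high probability, uniform variables independent of the design.

A restriction such as (8) should also be expected if the minimax rate is to be attained in polynomial time. Periodic response laws can be statistically easy and yet cryptographically hard (Song, Zadik and Bruna, 2021).

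## 4. Examples

Let $\varphi$ be the standard normal density, and define

$$h^2(z,z')=\int(\sqrt{dP_z}-\sqrt{dP_{z'}})^2,\qquad H(s)=\int h^2(z+s,z-s)\varphi(z)\,dz.$$

Write $\varepsilon=q\log(ep/q)/n$.

**Theorem 3.** *The following response laws have the stated profiles and satisfy (8). In Examples 1–4, $\Lambda_0\asymp\Lambda$. Constants depend on the law, except in Example 4, where they are absolute.*

| Example | Response law | Order of $\Lambda(t)$ | Minimax error |
|---|---|---|---|
| 1 | $H(s)=O(s^2)$ and $E(Z\mid Y)\not\equiv0$ | $t^2$ | $\sqrt\varepsilon$ |
| 2 | $Y=Z+\sigma\lvert Z\rvert^\gamma\xi$, $\xi\sim N(0,1)$, $\sigma,\gamma>0$ | $t^{1/\max(1,\gamma)}$ | $\varepsilon^{\max(1,\gamma)}$ |
| 3 | $Y=Z+\xi$, $\xi$ Gamma with shape $\nu\in(0,2)$ | $t^\nu$ | $\varepsilon^{1/\nu}$ |
| 4 | $Y$ Bernoulli with mean $(1+e^{-bZ})^{-1}$, $1\le b\le\infty$ | $\min(t,bt^2)$ | $\varepsilon+\sqrt{\varepsilon/b}$ |
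| 5 | $Y$ Poisson with mean $b\max(Z,0)$, $b>0$ | $t^2\log(e/t)$ | $\sqrt{\varepsilon/\log(1/\varepsilon)}$ |

The proof is in Appendix A.4. The last column follows from Corollary 1, under its assumptions, for small $\varepsilon$ and a large enough constant $A$. Dividing that column by $\sqrt q$ gives the order of the smallest $M(\theta)$ at which signs can be recovered.

One blind procedure attains all the rates in Examples 1–4, with no logarithmic loss. Example 1 includes additive Gaussian and Cauchy noise. Example 2 with $\gamma=1$ is multiplicative noise, and Example 4 with $b=\infty$ is one-bit compressed sensing.

Model (1) is Example 2 with $\gamma=1/2$, after rescaling. At a fixed relative noise level, the random design condition of Jia, Rohe and Yu asks for $M(\theta)\gg\sqrt{q\log p/n}$. The threshold over all estimators is $\sqrt q\log p/n$.

This gain does not depend on the exponent $1/2$ or on Gaussian errors. The proof of the lower bound on $\Lambda_0$ in Example 2 uses only that $\xi$ is independent of $Z$ and has no atoms, and that $E(Z\mid Y)\not\equiv0$. Example 5 shows that actual Poisson counts behave differently: they improve on the root-$n$ rate only by a logarithmic factor.

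## 5. Conclusion

When noise depends on the signal, its average variance can be a poor guide to the difficulty of sparse recovery. Under Gaussian design and condition (8), the information profile determines both the minimax error and the sign recovery threshold. The Lasso attains both once it is applied to the working responses (5), and for a wide range of laws these can be built from the data alone.

The results have limits. The proofs use Gaussian design in an essential way, the constants are not sharp, and the search over polygons has a high polynomial cost. When (8) fails, Theorems 1 and 2 remain valid but need not match.

# Appendix

## A. Proofs

### A.1 Proof of Theorem 1

Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and $A$. In Lemmas 1–4 they do not depend on $C_1,C_2,C_3$, which are chosen large in that order.

Consider one round and condition on all earlier rounds. Then $(u,r,m)$ is fixed, with $C_1D\le m\le n$ and $r\ge n^{-A}$. Assume that the round belongs to stage 0 or that $d(u,\theta)\le r\le1/(8\kappa)$.

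For a single observation, write $U=vV$, where $|v|=\operatorname{sd}(U)$ and the sign of $v$ makes $E(VZ)\ge0$. Define $t$ and $W$ by

$$E(VZ)=\sqrt{1-t^2},\qquad Z=\sqrt{1-t^2}\,V+tW.$$

By (2), the triple $(V,W,Y)$ has the distribution in Definition 1. Also $\kappa^{-1}\le v^2\le2\kappa$ and $v^2t^2=\operatorname{Var}(U\mid Z)\ge r^2$, so $t\ge r/(2\kappa)$. The same letters will denote the vectors of $m$ observations.

Let $\mathcal E=\operatorname{span}(X\theta,U)=\operatorname{span}(W,U)$, and let $w$ be a unit vector in $\mathcal E$ orthogonal to $U$. Every $f\in\mathcal F$ can be written as

$$f=\alpha w+f_\perp,\qquad |\alpha|\le1,\quad f_\perp\in\mathcal E^\perp,\quad\|f_\perp\|_2\le1.$$

Let $\Pi_S$ be the projection onto the columns of $X_S$, and put

$$a_j=X_S(X_S^TX_S)^{-1}e_j\quad(j\in S),\qquad a_j=(I-\Pi_S)X_j\quad(j\notin S).$$

Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres of all $q$-dimensional coordinate subspaces, with $|\mathcal N|\le(5ep/q)^q$.

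**Lemma 1.** *With probability at least $1-Cn^{-3}$, the following hold.*

*(i) Whenever $\|h\|_1\le5\sqrt q\|h\|_2$,*

$$\frac{m}{4\kappa}\|h\|_2^2\le\|Xh\|_2^2\le4\kappa m\|h\|_2^2.\tag{9}$$

*(ii) If $\zeta,\zeta'$ are any two, possibly equal, of the vectors $X\theta$, $G$, $U$, $U-X\theta$, $W$, then*

$$|\langle\zeta,\zeta'\rangle-mE\zeta_1\zeta_1'|\le C\sqrt{mL}\,\operatorname{sd}(\zeta_1)\operatorname{sd}(\zeta'_1).$$

*(iii) For every $f\in\mathcal F$,*

$$\sqrt m\,|\langle a,f_\perp\rangle|\le C\|a\|_2\times\begin{cases}\sqrt L,&a=G,\\ \sqrt{\log(np)},&a=a_j,\ j\le p,\\ \sqrt D,&a=Xh,\ h\in\mathcal N.\end{cases}$$

*Proof.* The matrix deviation inequality (Liaw et al., 2017) states that, for a standard Gaussian $m\times p$ matrix $\Gamma$ and a bounded set $\mathcal T\subset\mathbb R^p$,

$$\sup_{h\in\mathcal T}\big|\|\Gamma h\|_2-\sqrt m\|h\|_2\big|\le C\Big(E\sup_{h\in\mathcal T}|\langle g,h\rangle|+s\sup_{h\in\mathcal T}\|h\|_2\Big)$$

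with probability at least $1-2e^{-s^2}$, where $g\sim N(0,I_p)$. Take $s^2=3L$, and let $\mathcal T$ be the image under $\Sigma^{1/2}$ of the unit vectors in the cone in (i). The expectation is $O(\sqrt{q\log(ep/q)})$, so (i) follows from $m\ge C_1D$. Part (ii) is Bernstein's inequality for products of Gaussian variables.

For (iii), condition on $(X\theta,U,Y)$. This fixes $\mathcal E$, $\mathcal F$ and every $f_\perp$. By Gaussian regression and (2), the matrix $(X,G)$ is the sum of two terms. The first is fixed and has columns in $\mathcal E$. The second has i.i.d. centered Gaussian rows. Hence the conditional law of $(X,G)$ is invariant under every orthogonal map $O$ of $\mathbb R^m$ that fixes $\mathcal E$ pointwise.

Each listed vector satisfies $a(OX,OG)=Oa(X,G)$. The component of $a/\|a\|_2$ in $\mathcal E^\perp$ is therefore spherically symmetric, and the spherical cap bound gives

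$$P\big(\sqrt{m-2}\,|\langle a,f_\perp\rangle|>s\|a\|_2\big)\le2e^{-s^2/2}.$$

Take a union bound, using $\log|\mathcal F|\le CL$. ∎

The rest of the analysis of the round takes place on this event. By (ii), each of the five vectors has squared norm within a factor 2 of its expectation.

**Lemma 2.** *Each response $y$ passed to the Lasso has the form*

$$y=\omega X\theta+e,\qquad e=e_0\pm\tau\sqrt m\,f_\perp,\qquad\|e_0\|_2\le C\tau\sqrt L.\tag{10}$$

*In stage 0 this holds with $\tau=1$ and $|\omega|\ge c|\alpha|$. In later stages $2/3\le|\omega|\le2$, and every $f\in\mathcal F$ satisfies*

$$|\langle G,f\rangle|\ge c|\alpha|\sqrt m-C\sqrt L.\tag{11}$$

*Proof.* In stage 0, $U=G$. Take $w$ to be the normalization of $X\theta-\eta G$, where $\eta=\langle X\theta,G\rangle/\|G\|_2^2$. Lemma 1(ii) gives $\|\eta G\|_2\le C\sqrt L$ and $\|X\theta-\eta G\|_2\asymp\sqrt m$. So (10) holds with

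$$\omega=\frac{\alpha\sqrt m}{\|X\theta-\eta G\|_2},\qquad e_0=-\omega\eta G.$$

In a later stage, assume $\|u-\theta\|_2\le r$. In the other case, use $-\theta$ in place of $\theta$ here and in Lemma 1. Put

$$N=U-X\theta,\qquad\eta=\frac{\langle N,U\rangle}{\|U\|_2^2},\qquad N_0=N-\eta U.$$

The entries of $N$ have standard deviation at most $\sqrt{2\kappa}\,r$. Thus $|\eta|\le\|N\|_2/\|U\|_2\le3\kappa r<1/2$, and $\|N_0\|_2\le Cr\sqrt m$. Since $EG_iN_i=EG_iU_i=r$, Lemma 1(ii) gives

$$\langle G,N_0\rangle=(1-\eta)rm+O(r\sqrt{mL})\ge rm/4.$$

In particular $\|N_0\|_2\asymp r\sqrt m$. Take $w=N_0/\|N_0\|_2$. By Lemma 1(iii),

$$\langle G,f\rangle=\frac{\alpha(1-\eta)rm}{\|N_0\|_2}+O(\sqrt L),\tag{12}$$

which proves (11).

Now use the identity $(1-\eta)U=X\theta+N_0$ in (5):

$$y=\frac{X\theta}{1-\eta}+\frac{\|N_0\|_2}{(1-\eta)T}\left[T-\frac{\alpha(1-\eta)rm}{\|N_0\|_2}\right]w-\frac{rm}{T}f_\perp.$$

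By (12) the bracket is $O(\sqrt L)$, so the middle term has norm $O(\tau\sqrt L)$. Finally, $rm/|T|=\tau\sqrt m$. ∎

The unknown coefficient $\alpha$ has cancelled from the last display. This is why the step size requires no knowledge of the response law.

**Lemma 3.** *If the round succeeds, its outputs satisfy Theorem 1(a).*

*Proof.* By (9), (10), Lemma 1(iii) and the net property, $|\langle Xh,e\rangle|\le C\tau\sqrt{mD}$ for every $q$-sparse unit vector $h$. Split a general $h$ into blocks of $q$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt q$. For large $C_1$, therefore,

$$\frac1m|\langle Xh,e\rangle|\le\frac\lambda4\big(\|h\|_1+\sqrt q\|h\|_2\big)\quad\text{for all }h.\tag{13}$$

Lemma 7 in Appendix B now gives

$$\|\hat b-\omega\theta\|_2\le18\kappa C_1\tau\sqrt{D/m}.\tag{14}$$

The normalizations of two nonzero vectors $b,b'$ are at distance at most $2\|b-b'\|_2/\max(\|b\|_2,\|b'\|_2)$. Success in stage 0 thus gives $d(u_1,\theta)\le36\kappa C_1/C_2\le r_1$. Success in stage $k\ge1$ means $\tau\sqrt{D/m}\le r/C_2$, and so

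$$d(u_{k+1},\theta)\le54\kappa C_1r/C_2\le r/2=r_{k+1}.$$

For the signs, let $b^o$ be the least squares fit of $y$ on $X_S$, extended by zeros. Then

$$b_j^o-\omega\theta_j=\langle a_j,e\rangle\quad(j\in S),\qquad X_j^T(y-Xb^o)=\langle a_j,e\rangle\quad(j\notin S).$$

By (9), $\|a_j\|_2^2\le4\kappa/m$ for $j\in S$ and $\|a_j\|_2^2\le4\kappa m$ for $j\notin S$. Lemma 1(iii) and (10) give, for large $C_1$,

$$\|b^o-\omega\theta\|_\infty\le\lambda',\qquad\|X^T(y-Xb^o)\|_\infty\le m\lambda'/2.$$

If $r_{k+1}\le M(\theta)\sqrt{D/\log(np)}$, then $\lambda'\le2C_1M(\theta)/C_2$. For large $C_2$, the vector $b^o$ then has the signs of $\omega\theta$, and $\min_{j\in S}|b_j^o|>32\kappa\lambda'$. By Lemma 8, the multistage Lasso returns $b^o$. ∎

**Lemma 4.** *Let $\ell=\underline\Lambda(r/(4\kappa))$. If $m\ell\ge C_3D$, the round succeeds outside a further event of probability $Cn^{-3}$.*

*Proof.* Note that $\ell\ge C_3L^2/n$. If $\zeta$ is $W$ or a conditional expectation of $W$, Jensen's inequality gives $E\zeta^4\le3$ and $P(|\zeta|>4\sqrt L)\le2n^{-8}$. Hence

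$$E\,\zeta^21\{|\zeta|>4\sqrt L\}\le n^{-2}.\tag{15}$$

The first step is to find a nonrandom multiple $\phi$ of one of the features such that

$$E\phi^2\le1,\qquad EW\phi\ge\sqrt\ell/2,\qquad\phi^2\le CL/\ell.\tag{16}$$

*Blind version.* Polygons in the $(V,Y)$ plane are polygons in the $(U,Y)$ plane. Choose one, $B$, of probability $\pi$, with $(EW1_B)^2/\pi\ge\ell/4$. Put $\phi=\pm1_B/\sqrt\pi$. By (15),

$$\sqrt\ell/2\le4\sqrt{L\pi}+1/n.$$

So $1/\pi\le CL/\ell$, and (16) holds.

*Informed version.* Let $(v',t')$ be the grid point nearest to $(v,t)$, and let $\psi$ be its feature. Then $t'\ge r/(4\kappa)$, so $\Lambda(t')\ge\ell$. Let $E'$ refer to Definition 1 at $t'$, with $U=v'V$, and put

$$W'=\frac{Z-\sqrt{1-t'^2}\,U/v'}{t'}.$$

By (15), $E'W'\psi\ge\Lambda(t')-n^{-2}$. Also $E'\psi^2\le\Lambda(t')$.

The true law of $U$ given $Z$ is $N(v\sqrt{1-t^2}\,Z,\ v^2t^2)$. Passing to $(v',t')$ changes the slope and the standard deviation by $O(n^{-A-5})$, while $|v|t\ge n^{-A}$. The two laws of $(Z,U,Y)$ are therefore within $O(n^{-5})$ in total variation. For the same reason, $W-W'$ has $L^2$ norm $O(n^{-5})$.

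Since $|\psi|\le4\sqrt L$, the Cauchy–Schwarz inequality gives

$$EW\psi\ge\Lambda(t')-1/n,\qquad E\psi^2\le\Lambda(t')+1/n.$$

Thus $\phi=\psi/\sqrt{2\Lambda(t')}$ satisfies (16).

*Concentration.* Put $\bar W_i=W_i1\{|W_i|\le4\sqrt L\}$. With probability at least $1-2n^{-7}$, $\bar W_i=W_i$ for all $i$. By (15) and (16), $\bar W_i\phi_i$ has mean at least $\sqrt\ell/4$, variance at most $16L$, and absolute value at most $CL/\sqrt\ell$. Bernstein's inequality gives

$$\sum_i\bar W_i\phi_i\ge\frac{m\sqrt\ell}8,\qquad\sum_i\phi_i^2\le2m,$$

except with probability $2\exp(-cm\ell/L)\le2n^{-3}$.

Let $\Pi$ be the projection onto $U^\perp$. Lemma 1(ii) gives $|\langle W,U\rangle|/\|U\|_2\le C\sqrt L$, so

$$\langle\Pi\phi,\Pi W\rangle\ge m\sqrt\ell/8-C\sqrt{mL}\ge m\sqrt\ell/16.$$

Since $w=\pm\Pi W/\|\Pi W\|_2$, the element of $\mathcal F$ that comes from $\phi$ has $|\alpha|\ge c\sqrt\ell$.

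In stage 0, Lemma 2 and (14) give $\|\hat b\|_2\ge c\sqrt\ell-18\kappa C_1\sqrt{D/m}$ for this element; the derivation of (14) did not use success. In a later stage, (11) gives $|T|\ge c\sqrt{m\ell}-C\sqrt L$. For large $C_3$ the round succeeds in both cases. ∎

*Proof of Theorem 1.* There are at most $n$ rounds. Apply the lemmas to each in turn; Lemma 3 supplies the hypothesis $d(u,\theta)\le r$ for the next stage. The total exceptional probability is at most $Cn^{-2}\le1/n$. This proves (a).

For (b), put $r_0=1$ and $\ell_k=\underline\Lambda(r_k/(4\kappa))$. By Lemma 4 and the doubling rule, stage $k$ requests at most $CD/\ell_k$ observations in total.

Let $k^*$ be the first $k\ge2$ with $r_k\le\delta$. For $k<k^*$, the intervals $[r_k/(8\kappa),r_k/(4\kappa)]$ have disjoint interiors and lie in $[c\delta,1]$. On the $k$th interval, $\underline\Lambda\le\ell_k$. Therefore

$$\sum_{k<k^*}\frac1{\ell_k}\le\frac1{\log2}\int_{c\delta}^1\frac{dt}{t\,\underline\Lambda(t)}.$$

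Under (6), the data suffice to complete all these stages. ∎

### A.2 Proof of Theorem 2

**Lemma 5.** *For every response law:*

*(i) $\Lambda(s)\ge(s/t)^2\Lambda(t)$ for $s\le t$;*

*(ii) in Definition 1 with $t=\delta$, $\ I(Y;Z\mid V)=\int_0^\delta\Lambda(s)\,ds/s$.*

*Proof.* Let $B$ be a Brownian motion independent of $(Z,Y)$. Let $\mathcal G_t$ be generated by the process $vZ+B_v$ for $0\le v\le t^{-2}-1$. Its endpoint is sufficient for $Z$, and $\operatorname{Var}(Z\mid\mathcal G_t)=t^2$. So $\mathcal G_t$ may replace $V$ in Definition 1, with $W_t=[Z-E(Z\mid\mathcal G_t)]/t$.

For $s\le t$, the variable $W_s$ is independent of $\mathcal G_t$ and has covariance $s/t$ with $W_t$. Hence $E(W_s\mid\mathcal G_t,Z,Y)=(s/t)W_t$, and

$$E(W_s\mid\mathcal G_t,Y)=(s/t)E(W_t\mid\mathcal G_t,Y).$$

Since $\mathcal G_t\subset\mathcal G_s$, Jensen's inequality gives (i).

The identity of Guo, Shamai and Verdú (2005) states that, for any square integrable input $Z$,

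$$I(Z;vZ+B_v)=\frac12\int_0^vE\operatorname{Var}(Z\mid v'Z+B_{v'})\,dv'.$$

Apply it with and without conditioning on $Y$. At $v'=s^{-2}-1$ the two integrands differ by $s^2\Lambda(s)$. Since $Y$ and $\mathcal G_t$ are independent given $Z$,

$$I(Y;\mathcal G_t)=I(Z;\mathcal G_t)-I(Z;\mathcal G_t\mid Y)=\int_t^1\frac{\Lambda(s)}s\,ds.$$

Thus $I(Y;\mathcal G_t\mid\mathcal G_\delta)=\int_t^\delta\Lambda(s)\,ds/s$. As $t\downarrow0$, the fields $\mathcal G_t$ increase to one that determines $Z$. Mutual information is continuous along increasing $\sigma$-fields, which proves (ii). ∎

*Proof of Theorem 2.* Let $s=\min(q-1,\lfloor p/100\rfloor)$. Choose $s$ disjoint groups of $Q=\lfloor(p-1)/s\rfloor$ indices from $\{2,\dots,p\}$, and consider sets $J$ containing one index from each group. A greedy choice gives a family $\mathcal J$ whose members differ pairwise in more than $s/2$ groups, with

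$$|\mathcal J|\ge\frac{Q^s}{2^sQ^{s/2}}=(Q/4)^{s/2}.$$

So $\log|\mathcal J|\ge c'q\log(ep/q)$, and $|\mathcal J|\ge16$ for large $p_0$.

Use the inner product defined by $\Sigma$. Let $v_0=e_1/\sqrt{\Sigma_{11}}$, and let $w_J$ be the normalized component of the indicator vector $1_J$ orthogonal to $v_0$. Put

$$\beta_J=\sqrt{1-\delta^2}\,v_0+\delta w_J,\qquad\theta_J=\beta_J/\|\beta_J\|_2.$$

We have $\beta_J^T\Sigma\beta_J=1$, $\|\beta_J\|_2\le\sqrt\kappa$ and $1_J^T\Sigma1_J\le\kappa s$. So the coordinates of $\theta_J$ on $J$ are at least $\delta/(\kappa\sqrt s)$. The first coordinate of $\beta_J$ is at least

$$\sqrt{(1-\delta^2)/\kappa}-\delta\sqrt\kappa\ge\frac1{2\sqrt\kappa}.$$

Hence $M(\theta_J)\ge\delta/(\kappa\sqrt q)$. Distinct members of $\mathcal J$ have symmetric difference larger than $s$, so $d(\theta_J,\theta_{J'})>\delta/\kappa$. Either form of success in the theorem therefore identifies $J$.

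Define a reference law by $x\sim N(0,\Sigma)$ and

$$Y\mid x\sim\int P_{\sqrt{1-\delta^2}\,x^Tv_0+\delta z}\,\varphi(z)\,dz.$$

It does not depend on $J$. Under $\beta_J$, the variables $V=x^Tv_0$ and $W=x^Tw_J$ are as in Definition 1 with $t=\delta$. The Kullback–Leibler divergence of one observation from the reference law is thus exactly $I(Y;Z\mid V)$.

By Lemma 5(ii) and (7), the mutual information between $J$ and the data is at most $\frac14\log|\mathcal J|$. Fano's inequality gives error probability at least $1/2$. ∎

### A.3 Proof of Corollary 1

Let $c$ be the constant in (6). For the informed version, (8) gives

$$\underline\Lambda(t)\ge K^{-1}\big(t/(c\delta)\big)^{1/K}\Lambda(c\delta)\qquad(t\ge c\delta).$$

By Lemma 5(i), the integral in (6) is therefore at most $K^2/\Lambda(c\delta)\le K^2/(c^2\Lambda(\delta))$. In the other direction,

$$\int_0^{2\kappa\delta}\frac{\Lambda(t)}t\,dt\le K^2\Lambda(2\kappa\delta)\le4\kappa^2K^2\Lambda(\delta).$$

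Since $D\le2q\log(ep/q)$, part (a) follows from Theorem 1 and from Theorem 2 applied at $2\kappa\delta$.

In (b), $\log(ep/q)\asymp\log(np)\asymp\log p$. The sign condition in Theorem 1(a) holds as soon as $r_k\le c'M\sqrt q$. Apply Theorem 1(b) at $c'\delta\ge n^{-A}$, and use Lemma 5(i) again. Necessity follows from Theorem 2(b) at $2\kappa\delta$.

In (c), the bound on the integral in (6) grows by at most a factor $K$. ∎

### A.4 Proof of Theorem 3

Write $\rho=\sqrt{1-t^2}$.

**Lemma 6.** *(i) For $t\le1/2$, $\Lambda(t)\le2E[W^2H(t|W|)]$.*

*(ii) If $E(Z\mid Y)\not\equiv0$, then $\Lambda_0(t)\ge ct^2$ for some $c>0$.*

*(iii) For an interval $I$, put $\pi_t(v)=P(Y\in I\mid V=v)$. For $t<1$, we have $|\pi_t'|\le1/t$ and*

$$E\,W1\{0<V\le a,\ Y\in I\}=\frac t\rho\int_0^a\pi_t'(v)\varphi(v)\,dv.$$

*Proof.* For (i), put $z_\pm=\rho V\pm tW$, and let $P_\pm\phi$ be the integral of $\phi(V,\cdot)$ under $P_{z_\pm}$. By symmetry of $W$ and two uses of the Cauchy–Schwarz inequality,

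$$\begin{aligned}|EW\phi|&=\tfrac12\big|EW(P_+\phi-P_-\phi)\big|\\&\le\tfrac12E\Big[|W|\,h(z_+,z_-)\sqrt{2P_+\phi^2+2P_-\phi^2}\Big]\\&\le\sqrt{EW^2h^2(z_+,z_-)}\,\sqrt{E\phi^2}.\end{aligned}$$

The density of $\rho V$ is at most $2\varphi$, which gives (i).

For (ii), choose $y$ with $EZ1\{Y\le y\}\ne0$, and use $E(W\mid Z,Y)=tZ$. For (iii), differentiating the Gaussian convolution gives $\pi_t'(v)=(\rho/t)E[W1\{Y\in I\}\mid V=v]$. ∎

*Proof of Theorem 3.* In Examples 2–5, $EZY>0$. Lemma 6(ii) therefore covers $t$ bounded away from zero in every example, uniformly in $b$ for Example 4. It remains to treat small $t$. All upper bounds use Lemma 6(i).

*Example 1* follows directly from parts (i) and (ii) of Lemma 6.

*Example 2.* For two normal laws,

$$h^2\le C\,\frac{(\mu_1-\mu_2)^2+(\sigma_1-\sigma_2)^2}{\sigma_1^2+\sigma_2^2}.$$

So $h^2(z+s,z-s)\le Cs^2(|z|^{-2}+|z|^{-2\gamma})$ for $|z|\ge2s$. Let $g=\max(1,\gamma)$. Use this bound for $|z|\ge2s^{1/g}$, and $h^2\le2$ elsewhere. This gives $H(s)\le Cs^{1/g}$ for $s\le1$, and hence for all $s$.

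For the lower bound, first let $\gamma\le1$. Given $V=tv$, the variable $Y/t^\gamma$ converges in law as $t\to0$ to

$$(v+W)1\{\gamma=1\}+\sigma|v+W|^\gamma\xi.$$

Choose $R$ so that at $v=0$ this limit lies in $(-R,R)$ with probability above $3/4$. Since $\xi$ has no atoms, there is a $v>0$ at which it lies in $[-R,R]$ with probability below $1/4$.

With $I=[-Rt^\gamma,Rt^\gamma]$, we get $\pi_t(0)-\pi_t(tv)\ge1/2$ for small $t$. Also $\varphi=\varphi(0)+O(t^2)$ on $[0,tv]$. By Lemma 6(iii), the box $B=(0,tv]\times I$ has $|EW1_B|\ge ct$. Its probability is at most $Ct$, so $\Lambda_0(t)\ge ct$.

Now let $\gamma>1$. On $|V|\le at^{1/\gamma}$,

$$\left|\frac{Y-\rho V}t-W\right|\le\sigma|\xi|\big(a+t^{1-1/\gamma}|W|\big)^\gamma.$$

For a small constant $a$ and small $t$, dominated convergence gives $E[W1\{Y>\rho V\}\mid V]\ge1/4$ there. The polygon $\{|V|\le at^{1/\gamma},\ Y>\rho V\}$ shows that $\Lambda_0(t)\ge ct^{1/\gamma}$.

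*Example 3.* Let $g$ be the Gamma density. Separating a neighborhood of the endpoint gives, for $s\le1$,

$$H(s)\le CP(\xi\le4s)+Cs^2\int_s^\infty\big[(\sqrt g)'\big]^2\le Cs^\nu.$$

The half-plane $B=\{Y<\rho V\}=\{\xi<-tW\}$ has $P(B)\le Ct^\nu$ and $-EW1_B\ge ct^\nu$. So $\Lambda_0(t)\ge ct^\nu$.

*Example 4.* Each function $g(z)=\sqrt{P_z(\{y\})}$, $y\in\{0,1\}$, is monotone with values in $[0,1]$. For finite $b$ it satisfies $\int(g')^2\le Cb$. Hence $H(s)\le C\min(s,bs^2)$.

For $t\le1/2$, put $a=\max(t,1/b)$ and $I=\{1\}$. Then $\pi_t(v)=P(\zeta/b-tW\le\rho v)$, with $\zeta$ standard logistic. So $\pi_t$ is increasing and $\pi_t(a)-\pi_t(0)\ge c$. Lemma 6(iii) gives $\Lambda_0(t)\ge ct^2/a=c\min(t,bt^2)$.

*Example 5.* Poisson laws with means $\mu,\mu'$ have $h^2\le(\sqrt\mu-\sqrt{\mu'})^2$. Thus $h^2(z+s,z-s)\le C\min(s,s^2/|z|)$, and $H(s)\le Cs^2\log(e+1/s)$.

For the lower bound, take $\phi=(Y-b\rho V)V^{-1}1\{t\le V\le1\}$. In this range of $V$, Gaussian integration by parts gives $E(WY\mid V)\ge bt/2$, and $E[(Y-b\rho V)^2\mid V]\le CV$. So $EW\phi\ge ct\log(1/t)$ and $E\phi^2\le C\log(1/t)$, as required.

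Each of the five profiles satisfies (8). ∎

## B. Some Deterministic Results for the Lasso

These arguments are standard; see Bellec, Lecué and Tsybakov (2018) and Zhang (2013). Both lemmas assume (9).

**Lemma 7.** *Let $y=Xb^0+e$, where $b^0$ is $q$-sparse, and assume (13). Then every Lasso solution satisfies $\|\hat b-b^0\|_2\le18\kappa\lambda\sqrt q$.*

*Proof.* Put $h=\hat b-b^0$. We have $\|b^0\|_1-\|\hat b\|_1\le2\sqrt q\|h\|_2-\|h\|_1$. Comparing objective values gives

$$\frac1{2m}\|Xh\|_2^2\le\frac94\lambda\sqrt q\|h\|_2-\frac34\lambda\|h\|_1.$$

So $\|h\|_1\le3\sqrt q\|h\|_2$, and by (9) the left side is at least $\|h\|_2^2/(8\kappa)$. ∎

**Lemma 8.** *Let $b^o$ be the least squares fit on $S$, where $|S|\le q$. Suppose that $\|X^T(y-Xb^o)\|_\infty\le m\lambda/2$ and $\min_{j\in S}|b_j^o|>32\kappa\lambda$. Then the multistage Lasso returns $b^o$.*

*Proof.* Let $\Delta$ be the symmetric difference of $J$ and $S$, and suppose $|\Delta|\le q$, as holds at the start. Put $h=\hat b-b^o$. The residual $y-Xb^o$ is orthogonal to $X_S$, so comparing objective values in (4) gives

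$$\frac1{2m}\|Xh\|_2^2\le\lambda\|h_\Delta\|_1-\frac\lambda2\|h_{(S\cup J)^c}\|_1.$$

Thus $\|h\|_1\le3\sqrt{2q}\|h\|_2$, and (9) gives $\|h\|_2\le8\kappa\lambda\sqrt{|\Delta|}$.

Every index in the next symmetric difference has $|h_j|>16\kappa\lambda$. There are at most $|\Delta|/4$ such indices. After $\lceil\log_2q\rceil+1$ updates, $\Delta$ is empty, and the next fit has $h=0$. ∎
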